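# How Small Can the FedAvg Update Get? A Sharp Second Error Floor in Non-IID Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging (FedAvg) with two-sided learning rates uses the averaged worker update as if it were a gradient. For smooth non-convex losses, existing analyses drive the gradient of the global loss down to an error floor, but do not say whether the update itself dies out. In this paper, we determine how small the update can be made. Let $\alpha=\eta_LKL$, where $\eta_L$ is the local learning rate, $K\ge2$ is the number of local steps and $L$ is the smoothness constant. Let $\sigma_G^2$ and $\sigma_L^2$ be the global and local variances. The known floor has order $\alpha^2\sigma_G^2+\alpha^2\sigma_L^2/K$. We show that the squared norm of the normalized mean update has a second floor,
$$\Psi=\alpha^4\sigma_G^2+\alpha^2\sigma_L^2/K .$$
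FedAvg reaches $\mathcal O(\Psi)$ in a dimension-free number of rounds, because it approximately descends an explicit average of Moreau envelopes. Reaching $c\Psi$, for an absolute constant $c>0$, requires a number of gradient evaluations exponential in the dimension, for every algorithm. We also show that the dynamics at this scale are unrestricted: one fixed, well-conditioned quadratic can be split between two workers so that FedAvg runs exactly Euler's method for any prescribed smooth vector field.

## 1 Introduction

In federated learning (FL), $m$ workers and a server cooperate to solve
$$\min_{\mathbf x\in\mathbb R^D} f(\mathbf x):=\frac1m\sum_{i=1}^mF_i(\mathbf x),$$
where $F_i(\mathbf x)=\mathbb E_\xi[F_i(\mathbf x,\xi)]$ is the possibly non-convex loss of worker $i$. In FedAvg (McMahan et al., 2017) with two-sided learning rates, each worker takes $K$ local steps of size $\eta_L$, and the server multiplies the average displacement by a second rate $\eta$.

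Yang, Fang and Liu (2021) proved that, for $\alpha:=\eta_LKL\le1/8$, the quantity $\min_t\mathbb E\|\nabla f(\mathbf x_t)\|^2$ is at most a vanishing term plus a constant. The part of this constant that no server learning rate removes has order
$$\Phi:=\alpha^2\sigma_G^2+\alpha^2\sigma_L^2/K .$$
They interpret a round as one large step of stochastic gradient descent (SGD), and compare the constant with the noise floor of SGD. However, $\Phi$ remains positive with exact gradients and full participation, when nothing is random. Their bound therefore allows two different behaviors:

- **A displaced limit.** FedAvg descends a slightly different loss, and its updates vanish.
- **Persistent motion.** FedAvg descends no loss, and its updates never vanish.

The difference matters because the server observes updates and never observes $\nabla f$. Server optimizers and stopping rules act on these updates, and analyses of the bias of FedAvg start from a point where they vanish. This leads to the question: *How small can the FedAvg update be made, and what does FedAvg do once it stops making the update smaller?*

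We answer this question under the assumptions of Yang et al. (2021). Our contributions are as follows.

- We give an explicit surrogate loss whose gradient matches the update up to a heterogeneity error of order $\alpha^2\sigma_G$, in place of the usual $\alpha\sigma_G$. No higher-order smoothness is needed. Consequently, FedAvg reaches the floor $\Psi=\alpha^4\sigma_G^2+\alpha^2\sigma_L^2/K$ with a linear speedup, under full or partial participation.
- We show that the remaining error can be any smooth vector field, even when $f$ is a fixed strongly convex quadratic. In particular, no surrogate has a smaller order of error, and FedAvg can circle the minimizer forever.
- We prove that going a constant factor below $\Psi$ takes $2^{\Omega(D)}$ gradient evaluations for any randomized algorithm. Both terms of $\Psi$ are therefore sharp, uniformly in $K\ge2$ and $\alpha\le1/8$.

**Notation.** There are $T$ rounds, each with $n$ participating workers. We put $s=\eta_LK$ and $\gamma=\eta s$, so that $\alpha=sL$. Norms are Euclidean or operator norms. For a map $v$, $\|v\|_{C^2}$ is the largest of the suprema of $\|v\|$, $\|Dv\|$ and $\|D^2v\|$.

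Section 2 reviews earlier work. Section 3 states the results, Section 4 discusses them, and Section 5 concludes. All proofs are in the appendix.

## 2 Related work

**Table 1: Descriptions of the normalized FedAvg update $G$ with exact gradients.** Error terms proportional to the gradient norm are omitted.

| Work | Local losses | Description |
|---|---|---|
| Charles and Konečný (2020) | Quadratic | $G$ is a gradient |
| Malinovsky et al. (2020) | Convex | Convergence to a zero of $G$, if one exists |
| Charles and Rush (2022) | Smooth | $G$ is a gradient for special classes, but not in general |
| Yang et al. (2021) | Smooth | $G=\nabla f+\mathcal O(\alpha\sigma_G)$ |
| **This paper** | Smooth | $G=\nabla\tilde f+\mathcal O(\alpha^2\sigma_G)$, and $G$ can be arbitrary at that scale |

Two-sided learning rates were analyzed by Karimireddy et al. (2020), Reddi et al. (2021) and Yang et al. (2021). Later work isolates the variance due to partial participation (Jhunjhunwala et al., 2022) and weakens the variance assumptions (Wang et al., 2026). Glasgow et al. (2022) prove lower bounds on the error caused by local steps. These results measure progress on $f$. The fixed points of FedAvg have mainly been studied for quadratic or strongly convex workers (Pathak and Wainwright, 2020; Mangold et al., 2024).

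The closest work is by Charles and Rush (2022). They show that the FedAvg vector field need not be conservative, and ask which dynamics and which games can arise. We determine the worst-case size of the non-conservative part, and show that all smooth dynamics arise after rescaling and adding auxiliary coordinates. To our knowledge, the attainable size of the update has not been studied before.

Several of our ideas have precedents. Taylor expansions give modified losses for gradient methods under higher-order smoothness (Nichol et al., 2018; Barrett and Dherin, 2021). An exact proximal step is a gradient step on a Moreau envelope, a fact used in FL by Dinh et al. (2020) and Li et al. (2024). Our construction uses the commutator idea of geometric control, and approximate universality is known for learning in games (Andrade et al., 2021). The hard vector field in Lemma 1 is a smooth version of the hidden path of Hirsch, Papadimitriou and Vavasis (1989), combined with the randomized and Euclidean refinements of Babichenko (2016) and Rubinstein (2016). We prove that lemma because we need dimension-free bounds on two derivatives.

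## 3 The Second Error Floor of FedAvg with Two-Sided Learning Rates

We study the following algorithm.

> **Algorithm 1 (FedAvg with two-sided learning rates).** For $t=0,\dots,T-1$:
> 1. The server selects a collection $S_t$ of $n$ workers.
> 2. Each $i\in S_t$ sets $\mathbf x^i_{t,0}=\mathbf x_t$, takes $K$ steps $\mathbf x^i_{t,k+1}=\mathbf x^i_{t,k}-\eta_L\nabla F_i(\mathbf x^i_{t,k},\xi^i_{t,k})$, and returns $\Delta^i_t=\mathbf x^i_{t,K}-\mathbf x_t$.
> 3. The server sets $\Delta_t=\frac1n\sum_{i\in S_t}\Delta_t^i$ and $\mathbf x_{t+1}=\mathbf x_t+\eta\Delta_t$.

Workers are sampled uniformly and independently across rounds. We put $\nu=1/n$ for sampling with replacement, where each draw runs its own local steps. We put $\nu=\frac{m-n}{n(m-1)}$ for sampling without replacement, and $\nu=0$ for full participation.

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz, and $f_*:=\inf f>-\infty$.

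**Assumption 2 (Unbiasedness).** Each local step uses a fresh independent sample, with $\mathbb E\nabla F_i(\mathbf x,\xi)=\nabla F_i(\mathbf x)$.

**Assumption 3 (Local and global variance).** For all $i$ and $\mathbf x$,
$$\mathbb E\|\nabla F_i(\mathbf x,\xi)-\nabla F_i(\mathbf x)\|^2\le\sigma_L^2,\qquad\|\nabla F_i(\mathbf x)-\nabla f(\mathbf x)\|\le\sigma_G .$$

Our object of study is the normalized mean update
$$G(\mathbf x):=-\frac1s\,\mathbb E[\Delta_t\mid\mathbf x_t=\mathbf x].$$
It does not depend on $\eta$, $n$ or the sampling strategy. For $K=1$ it equals $\nabla f$.

### 3.1 Convergence to the second floor

For $0<\tau<1/L$, let $F^\tau(\mathbf x)=\min_{\mathbf y}\{F(\mathbf y)+\|\mathbf y-\mathbf x\|^2/(2\tau)\}$ be the Moreau envelope of $F$, and let $F^0=F$. Define
$$\tilde f:=\frac1{mK}\sum_{i=1}^m\sum_{k=0}^{K-1}F_i^{\,k\eta_L},\qquad \mathcal F:=f(\mathbf x_0)-f_*+s\sigma_G^2,\qquad V:=\frac{\sigma_L^2}{nK}+\nu\sigma_G^2 .$$

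**Theorem 1.** *Let Assumptions 1–3 hold and let $\alpha\le1/8$. Then, for every $\mathbf x$,*
$$\|G(\mathbf x)-\nabla\tilde f(\mathbf x)\|\le\alpha^2\big(\sigma_G+\|\nabla\tilde f(\mathbf x)\|\big)+\frac{8\alpha\sigma_L}{7\sqrt K}.\tag{1}$$
*If also $0<\gamma\le1/L$, the iterates of Algorithm 1 satisfy*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\tilde f(\mathbf x_t)\|^2\le\frac{3\mathcal F}{\gamma T}+7\gamma LV+9\Psi,$$
$$\frac1T\sum_{t<T}\mathbb E\|G(\mathbf x_t)\|^2\le\frac{9\mathcal F}{\gamma T}+21\gamma LV+35\Psi .$$

**Remark 1.** The conditions on the learning rates are those of Theorem 1 in Yang et al. (2021). The gain comes from comparing the $k$-th local iterate with the proximal point of parameter $k\eta_L$, instead of with $\mathbf x_t$. Each local step gets its own envelope.

**Corollary 1.** *With $\gamma=\min\{1/L,\sqrt{\mathcal F/(LVT)}\}$,*
$$\min_{t<T}\mathbb E\|G(\mathbf x_t)\|^2=\mathcal O\bigg(\frac{L\mathcal F}T+\sqrt{\frac{L\mathcal FV}{T}}+\Psi\bigg).$$

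Since $V\le(\sigma_L^2/K+\sigma_G^2)/n$, the linear speedup persists down to the second floor.

### 3.2 Arbitrary dynamics at the second floor

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For each $d\ge1$ and $L>0$, there is a quadratic $f$ on $\mathbb R^d\times\mathbb R^{d+2}$, minimized at $0$ and with $c_0LI\preceq\nabla^2f\preceq LI$, for which the following holds.*

*Let $m$ be even, $K\ge2$, $0<\alpha\le1/8$, $\sigma_G>0$ and $R=s\sigma_G/2$. For every $v:\mathbb R^d\to\mathbb R^d$ with $\|v\|_{C^2}\le1$, there are losses $F_1,\dots,F_m$ with average $f$, satisfying Assumptions 1–3 with $\sigma_L=0$, such that*
$$G(Ru,0)=-c_0\alpha^2\sigma_G\,(v(u),0)\qquad\text{for all }\|u\|\le1 .$$
*Thus, under full participation, the iterates started at $(Ru_0,0)$ have the form $\mathbf x_t=(Ru_t,0)$ and satisfy*
$$u_{t+1}=u_t+2c_0\eta\alpha^2\,v(u_t)$$
*as long as $\|u_t\|\le1$.*

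**Remark 2.** The identity is exact. The global loss does not depend on $v$, so the dynamics are determined entirely by how $f$ is split. After rescaling, $v$ may be the Lorenz field or the simultaneous gradient field of any smooth game.

**Remark 3.** In the construction, two groups of workers push an auxiliary coordinate in opposite directions. This coordinate acts as a clock during the local steps. Early steps write a function of $u$ into other auxiliary coordinates, and later steps move $u$ by the stored vector. Each stage costs a factor $\alpha$. Averaging then resets the auxiliary coordinates.

**Corollary 2.** *There is an absolute constant $c>0$ such that, for the parameters of Theorem 2, some instance in $\mathbb R^6$ with a strongly convex quadratic global loss has both of the following properties.*

*(a) For every $g\in C^1(\mathbb R^6)$, $\ \max_{\|\mathbf x\|\le R}\|G(\mathbf x)-\nabla g(\mathbf x)\|\ge c\alpha^2\sigma_G$.*

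*(b) Under full participation, for a nonempty open set of initial points and every sequence of server rates $\eta_t\in[0,1/\alpha]$,*
$$\|G(\mathbf x_t)\|\ge c\alpha^2\sigma_G\quad\text{and}\quad\|\nabla f(\mathbf x_t)\|\ge c\alpha\sigma_G\qquad\text{for all }t .$$

A single trajectory therefore stays at both floors forever.

### 3.3 A lower bound for all algorithms

Corollary 2 leaves room for a better server optimizer to go further. The next theorem rules this out. A *query* returns the value and gradient of $F_i(\cdot,\xi)$, where the algorithm chooses the point, the worker and the sample.

**Theorem 3.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, let $m$ be even, and let $K\ge2$, $L>0$, $0<\alpha\le1/8$ and $\sigma_G,\sigma_L\ge0$ with $\Psi>0$. There is a distribution over instances of dimension at most $2d+2$, all satisfying Assumptions 1–3, such that:*

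*(a) all instances have the same global loss, and in each of them $G$ has a zero;*

*(b) any randomized algorithm making at most $2^{cd}$ queries outputs a point $\hat{\mathbf x}$ with $\|G(\hat{\mathbf x})\|^2\le c\Psi$ with probability at most $1/5$.*

*When $\sigma_L=0$, the global loss is the quadratic of Theorem 2.*

**Remark 4.** Take $\sigma_L=0$, full participation, $\gamma=1/L$ and $\mathbf x_0=0$. On these instances, Theorem 1 gives $\|G(\mathbf x_t)\|\le6\alpha^2\sigma_G$ within $\lceil9\alpha^{-3}\rceil$ rounds. Replacing $6$ by a sufficiently small constant makes the cost exponential in the dimension, although the minimizer of $f$ is known in advance.

## 4 Discussion

**Server optimizers:** Momentum and adaptive server methods use $-\Delta_t$ in place of a gradient. Inequality (1) shows that they receive a scaled gradient of $\tilde f$, with squared bias $\mathcal O(\Psi)$ near its stationary points. By Theorem 3, no such method has a dimension-free guarantee of making $\|G\|^2$ smaller in order.

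**Convexity:** If every $F_i$ is convex, exact local steps are nonexpansive. FedAvg with full participation and $0<\eta<1$ then converges whenever it has a fixed point. Theorem 2 shows that strong convexity of the global loss cannot replace convexity of the local losses.

**Number of local steps:** For $K=1$, the update is a gradient. The same is true for exact proximal local solves. Two explicit local steps already allow arbitrary dynamics, and for fixed $\alpha$ the heterogeneity term of $\Psi$ does not shrink as $K$ grows.

**Heterogeneity and noise:** The two sources of drift enter $\Phi$ at the same order in $\alpha$, but they enter $\Psi$ differently. To leading order, heterogeneity only changes the loss being descended. State-dependent noise can create circulation at first order. Our noise construction uses sample losses that are not $L$-smooth, which Assumptions 1–3 permit.

## 5 Conclusions and future work

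We determined, up to absolute constants, how small the FedAvg update can be made without a cost exponential in the dimension. Above this level, FedAvg behaves like SGD on an average of Moreau envelopes. At this level, it can follow any smooth vector field. These are worst-case results with unoptimized constants, and they do not show that circulation occurs on practical data. It remains to measure it in trained models, and to find the noise term of the floor when every sample loss is $L$-smooth.

## References

- G. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. COLT, 2021.
- Y. Babichenko. Query complexity of approximate Nash equilibria. J. ACM, 2016.
- D. Barrett, B. Dherin. Implicit gradient regularization. ICLR, 2021.
- Z. Charles, J. Konečný. On the outsized importance of learning rates in local update methods. arXiv:2007.00878, 2020.
- Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. ALT, 2022.
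- C. T. Dinh, N. Tran, T. D. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.
- M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity, 1989.
- D. Jhunjhunwala et al. FedVARP: Tackling the variance due to partial client participation in federated learning. UAI, 2022.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- H. Li, K. Acharya, P. Richtárik. The power of extrapolation in federated learning. NeurIPS, 2024.
- G. Malinovsky et al. From local SGD to local fixed-point methods for federated learning. ICML, 2020.
- P. Mangold et al. Refined analysis of federated averaging and federated Richardson–Romberg. arXiv:2412.01389, 2024.
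- H. B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.
- R. Pathak, M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. NeurIPS, 2020.
- S. Reddi et al. Adaptive federated optimization. ICLR, 2021.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.
- Z. Wang, K. Huang, K. H. Johansson, S. Pu. On federated averaging with partial participation under the ABC variance condition. arXiv:2611.14239, 2026.
- H. Yang, M. Fang, J. Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. ICLR, 2021.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

We use the standard properties of the Moreau envelope. If $\nabla F$ is $L$-Lipschitz and $\tau L\le1/8$, the proximal point $\mathbf y$ of $\mathbf x$ is unique, and
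$$\mathbf y=\mathbf x-\tau\nabla F(\mathbf y),\qquad\nabla F^\tau(\mathbf x)=\nabla F(\mathbf y).$$
The first identity shows that $\mathbf y$ is an $\frac87$-Lipschitz function of $\mathbf x$. Hence $\nabla\tilde f$ is $\frac87L$-Lipschitz.

**Step 1: Exact local steps.** Fix $\mathbf x$ and put $\mathbf a=\nabla\tilde f(\mathbf x)$ and $B=\sigma_G+\|\nabla f(\mathbf x)\|$. Let $F=F_i$, so that $\|\nabla F(\mathbf x)\|\le B$. Let $\mathbf x_{(j)}$ be the local iterates from $\mathbf x$ with exact gradients, and let $\mathbf y_k$ be the proximal point for $\tau=k\eta_L$. For $j,k\le K$, smoothness gives
$$\|\nabla F(\mathbf x_{(j)})\|\le e^\alpha B\le\tfrac87B,\qquad\|\nabla F(\mathbf y_k)\|\le\frac B{1-\alpha}\le\tfrac87B .$$
Therefore
$$\|\mathbf x_{(j)}-\mathbf x\|\le\tfrac87j\eta_LB,\qquad\|\mathbf y_k-\mathbf x\|\le\tfrac87k\eta_LB.\tag2$$
Subtracting the equations for $\mathbf x_{(k)}$ and $\mathbf y_k$ yields
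$$\|\mathbf x_{(k)}-\mathbf y_k\|=\eta_L\Big\|\sum_{j<k}\big(\nabla F(\mathbf x_{(j)})-\nabla F(\mathbf y_k)\big)\Big\|\le\tfrac87\eta_L^2LB\sum_{j<k}(j+k)\le\tfrac{12}7k^2\eta_L^2LB .$$
Put $G_i^0=\frac1K\sum_{k<K}\nabla F_i(\mathbf x_{(k)})$. Multiplying the last bound and (2) by $L$ and averaging gives
$$\Big\|\frac1m\sum_iG_i^0-\mathbf a\Big\|\le\tfrac47\alpha^2B,\qquad\|\mathbf a-\nabla f(\mathbf x)\|\le\frac B{14},\qquad\|G_i^0-\nabla F_i(\mathbf x)\|\le\frac B{14}.\tag3$$
The middle inequality implies $B\le\frac{14}{13}(\sigma_G+\|\mathbf a\|)$.

**Step 2: Stochastic gradients.** Let $M$ be the largest $L^2$ distance between the stochastic and exact local iterates over $k\le K$. The gradient errors are martingale differences, so $M\le\alpha M+\eta_L\sqrt K\sigma_L$. Thus $LM\le\frac87\alpha\sigma_L/\sqrt K$.

Let $H_i=-\Delta^i/s$ and $G_i=\mathbb EH_i$. Then $H_i-G_i^0$ is the sum of a term of $L^2$ norm at most $LM$ and a centered term of $L^2$ norm at most $\sigma_L/\sqrt K$. Hence
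$$\|G_i-G_i^0\|\le\frac{8\alpha\sigma_L}{7\sqrt K},\qquad\mathbb E\|H_i-G_i\|^2\le\frac{64\sigma_L^2}{49K}.\tag4$$
Since $G=\frac1m\sum_iG_i$, (3) and (4) prove (1). With $\mathbf r=G(\mathbf x)-\mathbf a$, squaring (1) gives
$$\|\mathbf r\|^2\le4\Psi+\|\mathbf a\|^2/1000.\tag5$$

**Step 3: Worker sampling.** By (3) and (4),
$$\|G_i-\nabla f(\mathbf x)\|^2\le\Big(\tfrac{14}{13}\sigma_G+\tfrac1{13}\|\mathbf a\|+\frac{\sigma_L}{7\sqrt K}\Big)^2\le4\sigma_G^2+\frac{\|\mathbf a\|^2}{50}+\frac{\sigma_L^2}{16K}.$$
The variance of $\frac1n\sum_{i\in S_t}G_i$ equals $\frac\nu m\sum_i\|G_i-G\|^2$. Replacing the center $G$ by $\nabla f(\mathbf x)$ can only increase this sum. Since the local runs are independent and $\nu\le1/n$, the vector $H=-\Delta_t/s$ satisfies
$$\mathbb E\|H-G\|^2\le4V+\|\mathbf a\|^2/50.\tag6$$

**Step 4: Descent.** Take $\mathbf x=\mathbf x_t$. Smoothness of $\tilde f$ and $\gamma L\le1$ give
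$$\mathbb E_t\tilde f(\mathbf x_{t+1})\le\tilde f(\mathbf x_t)+\gamma\big(-\langle\mathbf a,G\rangle+\tfrac47\|G\|^2\big)+\tfrac47\gamma^2L\,\mathbb E_t\|H-G\|^2 .$$
The expression in parentheses equals
$$-\tfrac37\|\mathbf a\|^2+\tfrac17\langle\mathbf a,\mathbf r\rangle+\tfrac47\|\mathbf r\|^2\le-\tfrac5{14}\|\mathbf a\|^2+\tfrac9{14}\|\mathbf r\|^2 .$$
By (5) and (6),
$$\mathbb E_t\tilde f(\mathbf x_{t+1})\le\tilde f(\mathbf x_t)-\tfrac\gamma3\|\mathbf a\|^2+3\gamma\Psi+\tfrac{16}7\gamma^2LV.\tag7$$

Clearly $\tilde f\le f$. Minimizing the quadratic lower bound for $F_i$ gives $F_i^\tau\ge F_i-\frac47\tau\|\nabla F_i\|^2$. Using $\|\nabla f\|^2\le2L(f-f_*)$, we obtain
$$\tilde f\ge f-\tfrac27s\big(\sigma_G^2+\|\nabla f\|^2\big)\ge f_*-s\sigma_G^2 .$$
Summing (7) proves the bound for $\nabla\tilde f$. The bound for $G$ follows because (5) implies $\|G\|^2\le3\|\mathbf a\|^2+8\Psi$. ∎

### A.2 Proof of Theorem 2

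Below, $\varepsilon$ is a sufficiently small absolute constant. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are absolute and do not depend on $\varepsilon$. We fix the following smooth functions. Their radial form makes all derivative bounds independent of the dimension.

- $\pi(u)=\vartheta(\|u\|)u$, where $0\le\vartheta\le1$, $\vartheta=1$ on $[0,4]$ and $\vartheta=0$ on $[5,\infty)$.
- $\lambda:[0,\infty)\to[0,1]$ equals $0$ on $[0,1]$ and $1$ on $[3/2,\infty)$.
- $\rho(0)=0$ and $\nabla\rho(u)=\lambda(\|u\|)u$.
- $\phi(u)=\frac12\|u\|^2-\rho(u)$, which is constant for $\|u\|\ge3/2$.

**Step 1: The losses.** Put
$$h=1/K,\qquad\beta=\varepsilon^5\alpha,\qquad c_0=\varepsilon^{14},\qquad\kappa=2c_0\alpha^2=2\varepsilon^4\beta^2 .$$
Write $\mathbf x=RX$, where $X=(u,y)$ and $y=(p,q,z)\in\mathbb R^d\times\mathbb R\times\mathbb R$. Let $Q(X)=\frac12(\varepsilon^4\|u\|^2+\|y\|^2)$. We will construct a $C^2$ function $P$, odd in $y$, with
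$$\|\nabla P\|+\|\nabla^2P\|=\mathcal O(\varepsilon)\quad\text{everywhere}.\tag8$$
Assign each of the two losses
$$F_\pm(RX)=\frac{R^2}s\Big[\beta Q(X)\pm\big(\beta P(X)-z\big)\Big]$$
to half of the workers. Their average is $f=\varepsilon^5LQ$, which has the stated properties. By (8),
$$\|\nabla^2F_\pm\|\le2\beta/s\le L,\qquad\|\nabla F_\pm-\nabla f\|\le2R/s=\sigma_G .$$
With $e_z$ the unit vector in the $z$ direction, a local step on $F_+$ is
$$X_{k+1}=X_k+h\big(e_z-\beta\nabla Q(X_k)-\beta\nabla P(X_k)\big).\tag9$$
Let $\delta(X)$ be the average of $X_K-X$ over the workers, so that $G(RX)=-\frac{\sigma_G}2\delta(X)$. The reflection $y\mapsto-y$ exchanges $F_+$ and $F_-$. Hence
$$\delta(u,0)=(u_K-u,\,0),$$
where $u_K$ is computed from (9) with $X_0=(u,0)$.

**Step 2: The function $P$.** Let $t_k=(1-(1-h\beta)^k)/\beta$. Then $t_{k+1}=t_k+h(1-\beta t_k)$ and $(1-\beta)kh\le t_k\le kh$ for $k\le K$. Choose smooth cutoffs with values in $[0,1]$ as follows.

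- For $K\ge3$, $\chi_1$ equals $1$ on $[1/8,1/3]$ and is supported in $[1/12,3/8]$.
- For $K=2$, $\chi_1$ equals $1$ near $0$ and is supported in $[-1/12,1/12]$.
- $\chi_2$ equals $0$ on $(-\infty,2/5]$ and $1$ on $[9/20,\infty)$.

Let $k_0\le K-1$ be the first index with $t_k>3/8$. Define
$$a_0=0,\qquad a_{k+1}=(1-h\beta)a_k+h\beta\varepsilon\big(\chi_1(t_k)+\chi_1(-t_k)\big),$$
$$a=a_{k_0},\qquad b=h\sum_{k<K}\chi_2(t_k).$$
For $K\ge3$, a fraction $\Theta(1)$ of the indices satisfy $kh\in[1/7,1/3]$, and these have $\chi_1(t_k)=1$. For $K=2$, we have $\chi_1(t_0)=1$. At least $K/3$ indices $k<K$ satisfy $kh\ge1/2$, and these have $\chi_2(t_k)=1$. Therefore
$$a=\Theta(\beta\varepsilon),\qquad1/3\le b\le1.\tag{10}$$

Since $|a_{k+1}-a_k|=\mathcal O(h)$ and $t_{k+1}-t_k\ge h/2$, there is a smooth function $A$ with $A(t_k)=a_k$ for $k\le K$ and $|A|+|A'|=\mathcal O(1)$. Let $\psi(z)=\int_{-\infty}^z\chi_1'A$.

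Put $\varrho=1-h\beta\varepsilon^4$ and $\theta=\log\varrho/\log(1-h\beta)\in(0,1)$. For $|z|\le1$, let $\Lambda(z)=(1-\beta z)^{-\theta}$. Then $\Lambda(t_k)=\varrho^{-k}$.

For now, let $w:\mathbb R^d\to\mathbb R^d$ be any map supported in $\|u\|\le3$ with $\|w\|_{C^2}\le1/2$. Put $\hat w=(w,\sqrt{1-\|w\|^2})$, and define
$$P_0(X)=\underbrace{\varepsilon\psi(z)-\varepsilon\chi_1(z)\big\langle\pi(p,q),\hat w(\Lambda(z)u)\big\rangle}_{\text{writing term}}\ \underbrace{-\ \chi_2(z)\Big(\varepsilon^2\langle\pi(p),\pi(u)\rangle+\frac{\varepsilon^4}b\phi(u)\Big)}_{\text{reading term}},$$
$$P(u,y)=P_0(u,y)-P_0(u,-y).$$
Every factor is bounded together with two derivatives. For the factor $\hat w(\Lambda(z)u)$, this uses that $\hat w$ is constant outside a bounded ball. Thus (8) holds.

Along (9), the coordinate $z_k$ starts at $0$ and increases. For $K\ge3$, the reflected term $-P_0(u,-y)$ therefore vanishes near every local iterate. For $K=2$, it acts only at $k=0$, where it doubles the gradient in $(p,q)$.

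**Step 3: Writing.** We claim that, for every $u\in\mathbb R^d$ and $k\le k_0$,
$$u_k=\varrho^ku,\qquad(p_k,q_k)=a_k\hat w(u),\qquad z_k=t_k.\tag{11}$$
Suppose this holds for some $k<k_0$. The reading term vanishes near $X_k$, and $\Lambda(z_k)u_k=u$. Since $\|\hat w\|\equiv1$, we have $(D\hat w)^\top\hat w=0$. Every first derivative of $P_0$ taken through the argument of $\hat w$ therefore vanishes at $X_k$. Consequently,
$$\nabla_uP_0=0,\qquad\nabla_{(p,q)}P_0=-\varepsilon\chi_1(t_k)\hat w(u),\qquad\partial_zP_0=\varepsilon\chi_1'(t_k)\big(A(t_k)-a_k\big)=0 .$$
Substituting in (9) gives (11) for $k+1$.

**Step 4: Reading.** For $k\ge k_0$ we have $z_k>3/8$, so the writing term has zero gradient. The remaining steps depend on $w$ only through the stored vector $\omega=w(u)$.

Treat $(u,\omega)$ as independent variables, with $\|u\|\le3$ and $\|\omega\|\le1/2$. Start from $(u_{k_0},p_{k_0},z_{k_0})=(\varrho^{k_0}u,a\omega,t_{k_0})$. While $\|u_k\|,\|p_k\|<4$, the steps are
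$$\begin{aligned}
u_{k+1}&=u_k-h\beta\varepsilon^4\big(u_k-b^{-1}\chi_2(z_k)\nabla\phi(u_k)\big)+h\beta\varepsilon^2\chi_2(z_k)p_k,\\
p_{k+1}&=(1-h\beta)p_k+h\beta\varepsilon^2\chi_2(z_k)u_k,\\
z_{k+1}-t_{k+1}&=(1-h\beta)(z_k-t_k)+h\beta\chi_2'(z_k)\big(\varepsilon^2\langle p_k,u_k\rangle+\varepsilon^4\phi(u_k)/b\big).
\end{aligned}$$

In this step, all error bounds are in the $C^2$ norm with respect to $(u,\omega)$. The triple $(u_k-u,p_k,z_k-t_k)$ has norm $\mathcal O(\beta)$ at $k=k_0$. As long as its norm is at most $1/2$, the chain rule bounds its next increment by $\mathcal O(h\beta)$. There are at most $1/h$ steps, so by induction the triple remains $\mathcal O(\beta)$. In particular,
$$\chi_2(z_k)=\chi_2(t_k)+\mathcal O(\beta),\qquad\nabla\phi(u_k)=\nabla\phi(u)+\mathcal O(\beta).$$
The second recurrence, (10) and $\beta\le\varepsilon$ then give
$$p_k=(1-h\beta)^{k-k_0}a\omega+\mathcal O(\beta\varepsilon^2)=a\omega+\mathcal O(\beta\varepsilon^2).$$
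The first recurrence also holds for $k<k_0$, where $\chi_2(z_k)=0$. Summing it over all $k<K$ yields
$$u_K-u=-\beta\varepsilon^4\big(u-\nabla\phi(u)\big)+\beta\varepsilon^2ab\,\omega+\mathcal O(\beta^2\varepsilon^4).$$
By (10), this can be written as
$$u_K-u=-\beta\varepsilon^4\lambda(\|u\|)u+\beta\varepsilon^2ab\,\big(\omega+\mathcal E(u,\omega)\big),\qquad\|\mathcal E\|_{C^2}=\mathcal O(\varepsilon).\tag{12}$$
The map $\mathcal E$ depends on neither $w$ nor $v$.

**Step 5: Choosing $w$.** By (10), $\kappa/(\beta\varepsilon^2ab)=\mathcal O(\varepsilon)$. For each $\|u\|\le3$, the map
$$\omega\longmapsto\frac\kappa{\beta\varepsilon^2ab}\,v(u)-\mathcal E(u,\omega)$$
is therefore a contraction of the ball $\|\omega\|\le1/2$. Let $w_0(u)$ be its fixed point. By the implicit function theorem, $w_0$ is $C^2$, and differentiating the fixed-point equation twice gives $\|w_0\|_{C^2}=\mathcal O(\varepsilon)$.

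Let $w$ be $w_0$ times a fixed radial cutoff that equals $1$ for $\|u\|\le2$ and is supported in $\|u\|<3$. This $w$ meets the conditions of Step 2, and (12) becomes
$$\delta(u,0)=\big(\kappa v(u)-\beta\varepsilon^4\lambda(\|u\|)u,\ 0\big)\qquad\text{for }\|u\|\le2.\tag{13}$$
Since $\lambda=0$ on $[0,1]$ and $G=-\frac{\sigma_G}2\delta$, the theorem follows. ∎

**Further properties of the construction.** We record three facts for later use.

First, the value and gradient of $F_\pm$ at any point are determined by $(v,Dv)$ at no more than one point.

Second, let $\|u\|\ge2$ and $X_0=(u,0)$. The writing term never moves $u_k$, we have $p_k=\mathcal O(\beta)$, and $\nabla\phi$ vanishes outside radius $3/2$. Induction gives $u_k=\varrho^ku+\mathcal O(kh\beta^2)$. Since $1-\varrho^K\ge\beta\varepsilon^4/2$ and $\beta\le\varepsilon^5$,
$$\|\delta(u,0)\|\ge\beta\varepsilon^4-\mathcal O(\beta^2)\ge\kappa\qquad\text{for }\|u\|\ge2.\tag{14}$$

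Third, by (8), the Jacobian of $X\mapsto X_K$ is $I-\beta\nabla^2Q+\mathcal O(\beta\varepsilon)$ for either loss. Integrating in $y$ gives
$$\|\delta(u,y)-\delta(u,0)+\beta(0,y)\|\le\tfrac14\beta\|y\|.\tag{15}$$
The vectors $\delta(u,0)$ and $(0,y)$ are orthogonal, so (15) implies
$$\|\delta(u,y)\|\ge\tfrac34\|\delta(u,0)\|\qquad\text{for all }u,y.\tag{16}$$

### A.3 Proof of Corollary 2

Take $d=2$ and let $J$ be rotation by a right angle. For a small absolute constant $c_1\in(0,1]$, there is a field with $\|v\|_{C^2}\le1$ that equals
$$c_1\big(Ju+(\tfrac14-\|u\|^2)u\big)$$
on the unit disc. Apply Theorem 2 to it.

(a) On the circle $\|u\|=1/2$, $y=0$, the field $G$ is tangent and has norm $c_0c_1\alpha^2\sigma_G/2$. At a maximizer of $g$ on this circle, the tangential component of $\nabla g$ is zero. This proves (a).

(b) Consider the open set where $1/4<\|u\|<3/4$ and $\|y\|<c_1\kappa/(25\beta)$. A round maps $X$ to $X+\eta_t\delta(X)$. Since $\eta_t\beta\le1$, (15) shows that $\|y\|$ does not increase. It also shows that the new value of $u$ is
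$$u+\zeta\big(Ju+(\tfrac14-\|u\|^2)u+e\big),\qquad\zeta=\eta_t\kappa c_1\le10^{-3},\quad\|e\|\le10^{-2}.$$
The vector in parentheses has norm at most $1$. Hence $\|u\|^2$ changes by
$$2\zeta\big[(\tfrac14-\|u\|^2)\|u\|^2+\langle u,e\rangle\big]$$
plus a number in $[0,\zeta^2]$. This change is nonnegative for $1/4<\|u\|\le1/3$ and nonpositive for $2/3\le\|u\|<3/4$. Since $u$ moves by at most $\zeta$, the open set is invariant.

On this set, (13) and (16) give $\|G\|\ge\frac3{16}c_0c_1\alpha^2\sigma_G$. Strong convexity gives $\|\nabla f\|\ge c_0LR/4=c_0\alpha\sigma_G/8$. ∎

### A.4 Proof of Theorem 3

Let $v$ and $\mathcal T$ be the random field and target set of Lemma 1 below. At least one of the two terms of $\Psi$ is at least $\Psi/2$, so it suffices to treat each term separately.

**The heterogeneity term.** Apply the construction of Section A.2 to $v$. By (13), (14), (16) and Lemma 1(a), if $u\notin\mathcal T$ then
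$$\|G(Ru,Ry)\|\ge\tfrac34c_0c_2\,\alpha^2\sigma_G\qquad\text{for every }y .$$
Each query can be answered with one evaluation of $(v,Dv)$. Lemma 1(b) therefore gives part (b) of the theorem. By (13), the field $u\mapsto\delta(u,0)$ points strictly inward on $\|u\|=2$. It has a zero by Brouwer's theorem, which gives part (a).

**The noise term.** Choose a new small absolute constant $\varepsilon$. Put $h=1/K$, $\beta=\varepsilon^2\alpha$ and $R=s\sigma_L/(2\sqrt K)$. Let $X=(u,y)$ with $y=(p,z)\in\mathbb R^d\times\mathbb R$, and define
$$U=\tfrac12\|y\|^2+\varepsilon\rho(u)-\varepsilon\tanh(z)\langle\pi(p),\pi(u)\rangle,\qquad W=z+\varepsilon\langle\pi(p),v(u)\rangle .$$
For a uniform random sign $\xi$, give every worker the sample loss
$$F_i(RX,\xi)=\frac{R^2}s\big(\beta U(X)-\xi\sqrt K\,W(X)\big).$$
The global loss is bounded below and does not depend on $v$. Moreover,
$$\nabla^2U=\operatorname{diag}(0,I)+\mathcal O(\varepsilon),\qquad\|\nabla W\|\le2,\qquad\nabla^2W=\mathcal O(\varepsilon).\tag{17}$$
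Hence Assumptions 1–3 hold. The local steps and mean update are
$$X_{k+1}=X_k-h\beta\nabla U(X_k)+\sqrt h\,\xi_k\nabla W(X_k),$$
$$G(RX)=\frac{\beta\sigma_L}{2\sqrt K}\,\bar G(X),\qquad\bar G(X)=h\sum_{k<K}\mathbb E\nabla U(X_k).$$

Start at $(u,0)$. Put $\ell=1+\|u\|$ and $Z_k=\sqrt h\sum_{j<k}\xi_j$. For predictable vectors $Y_j$ and $k\le K$,
$$\Big\|\sqrt h\sum_{j<k}\xi_jY_j\Big\|_{L^2}\le\max_j\|Y_j\|_{L^2}.\tag{18}$$
At $X_k$ we have $\partial_zW=1$, $\nabla_pW=\mathcal O(\varepsilon)$ and $\nabla_uW=\mathcal O(\varepsilon\|p_k\|)$. Applying (18) to each coordinate block and absorbing the drift gives, successively and in $L^2$,
$$p_k=\mathcal O(\varepsilon),\qquad z_k=Z_k+\mathcal O(\varepsilon^2),\qquad u_k=u+\mathcal O(\varepsilon^2\ell).$$
Since $\nabla_pW(X_k)=\varepsilon v(u)+\mathcal O(\varepsilon\|p_k\|+\varepsilon\|u_k-u\|)$, another application of (18) gives
$$p_k=\varepsilon Z_kv(u)+\mathcal O(\varepsilon^2\ell).$$
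Substitute these estimates in $\nabla_uU=\varepsilon\nabla\rho(u)-\varepsilon\tanh(z)D\pi(u)^\top\pi(p)$, using $\pi(p)=p+\mathcal O(\|p\|^2)$. We obtain
$$\bar G(u,0)=\Big(\varepsilon\lambda(\|u\|)u-\varepsilon^2\bar b\,D\pi(u)^\top v(u)+\mathcal O(\varepsilon^3\ell),\ 0\Big),\tag{19}$$
where $\bar b=h\sum_{k<K}\mathbb E[Z_k\tanh Z_k]\le1$. The $y$ component is exactly zero because reversing all signs $\xi_k$ reflects the trajectory in $y$, and $U$ is even in $y$.

For $k\ge K/2$, we have $\frac12\le\mathbb EZ_k^2\le1$ and $\mathbb EZ_k^4\le3$. The inequality $x\tanh x\ge x^2/(1+x^2)$ and Cauchy–Schwarz give
$$\mathbb E[Z_k\tanh Z_k]\ge\frac{(\mathbb EZ_k^2)^2}{\mathbb E[Z_k^2+Z_k^4]}\ge\frac1{16}.$$
Thus $\bar b\ge1/48$.

For $\|u\|\le2$ and $u\notin\mathcal T$, we have $D\pi(u)=I$, so (19) and Lemma 1(a) give $\|\bar G(u,0)\|\ge c_2\varepsilon^2/100$ once $\varepsilon$ is small. For $\|u\|\ge2$, the term $\varepsilon u$ dominates in (19) and the same bound holds. This term also makes the field point outward on $\|u\|=2$, so $G$ has a zero.

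Finally, run the trajectories from $(u,y)$ and $(u,0)$ with the same signs. By (17) and (18), their difference is $(0,y)+\mathcal O(\varepsilon\|y\|)$ in $L^2$ at every step. Hence
$$\bar G(u,y)=\bar G(u,0)+(0,y)+\mathcal O(\varepsilon\|y\|).$$
As in (16), this gives $\|\bar G(u,y)\|\ge\frac34\|\bar G(u,0)\|$. Therefore $\|G\|$ is at least an absolute constant times $\alpha\sigma_L/\sqrt K$ whenever $u\notin\mathcal T$. Each query needs one evaluation of $(v,Dv)$, and Lemma 1(b) completes the proof. ∎

### A.5 Key Lemma

**Lemma 1 (A smooth hidden path).** *There are absolute constants $c_2\in(0,1]$ and $d_0$ with the following property. For $d\ge d_0$, there are a random field $v$ on $\mathbb R^d$ with $\|v\|_{C^2}\le1$ and a random subset $\mathcal T$ of the open unit ball such that:*

*(a) if $u\notin\mathcal T$, then $\|v(u)\|\ge c_2$; and if $1\le\|u\|\le2$, then $\|v(u)-\mu u\|\ge c_2$ for all $\mu\ge0$;*

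*(b) an algorithm that evaluates $(v,Dv)$ at no more than $2^{c_2d}$ points outputs a point of $\mathcal T$ with probability at most $1/5$.*

*Proof.* **The curve.** Fix a unit vector $e_0$. By Hoeffding's inequality for random sign vectors, $e_0^\perp$ contains $N^2$ unit vectors, with $N=2^{\Omega(d)}$, whose pairwise inner products have absolute value at most $1/100$. Fix such a set and call its elements codewords. Let $e_1,\dots,e_N$ be a uniformly random sequence of distinct codewords.

Take the polygonal curve whose value at the integer $j$ is $|j|e_0/2$ for $j\le0$ and $e_j/2$ for $1\le j\le N$. Convolve it with a fixed smooth even probability density supported in $[-1/4,1/4]$. For $\tau\le N-1$, the result is
$$\Gamma(\tau)=\frac12\Big(\bar B(\tau)e_0+\sum_{j\ge1}B_j(\tau)e_j\Big),\qquad\bar B=\sum_{j\le0}|j|B_j .$$
The functions $B_j\ge0$ vanish unless $|\tau-j|<5/4$, so at most three are nonzero at any $\tau$. They satisfy $\sum_jB_j=1$ and $\sum_jjB_j(\tau)=\tau$.

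The first four derivatives of $\Gamma$ are $\mathcal O(1)$, and $\langle\Gamma,e_0\rangle\ge0\ge\langle\Gamma',e_0\rangle$. For $\tau\le-1/4$, the curve is the ray $-\tau e_0/2$. For $\tau\ge-1/4$, it lies in the ball of radius $1/2$.

We claim that, for an absolute constant $c>0$,
$$\|\Gamma(\tau)-\Gamma(\tau')\|\ge c\min\{1,|\tau-\tau'|\}.\tag{20}$$
Let $\tau>\tau'$, and let $\Xi$ be the largest absolute change among the coefficients $\bar B,B_1,B_2,\dots$. At most six codewords occur, so near-orthogonality bounds the left side of (20) below by $\Xi/4$. There are three cases.

- If $\tau\le5$, the identity $\tau=-\bar B(\tau)+\sum_{j=1}^6jB_j(\tau)$ gives $\tau-\tau'\le22\,\Xi$.
- If $\tau>5$ and $\tau-\tau'\ge5/2$, some $j\ge1$ has $B_j(\tau)\ge1/3$ and $B_j(\tau')=0$. Thus $\Xi\ge1/3$.
- Otherwise only positive indices occur, and $\tau-\tau'=\sum_j(j-\tau)(B_j(\tau)-B_j(\tau'))\le24\,\Xi$.

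This proves (20), and hence also $\|\Gamma'\|\ge c$.

Let $r\le1/200$ be a small absolute constant. Call the set of points at distance less than $4r$ from $\Gamma$ the tube. For $u$ in the tube, (20) confines all parameters with $\|u-\Gamma(\tau)\|<4r$ to an interval of length $\mathcal O(r)$. On this interval, $\|u-\Gamma(\tau)\|^2$ has second derivative at least $2c^2-\mathcal O(r)\ge c^2$. So the nearest parameter $\tau(u)$ is unique and depends continuously on $u$. Where $\tau(u)<N-1$, the implicit function theorem applied to $\langle u-\Gamma(\tau),\Gamma'(\tau)\rangle=0$ shows that $\tau(u)$ is smooth, with first and second derivatives $\mathcal O(1)$.

**The field.** In the tube, put $\mathbf n=u-\Gamma(\tau(u))$ and let $\mathbf t$ be the unit tangent at $\tau(u)$. These vectors are orthogonal when $\tau(u)<N-1$. Choose smooth monotone functions as follows:

- $g_1=1$ on $[0,r]$ and $g_1=-1$ on $[2r,\infty)$;
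- $g_2=1$ on $[0,2r]$ and $g_2=0$ on $[3r,\infty)$;
- $g_3=1$ on $(-\infty,-3]$ and $g_3=0$ on $[-2,\infty)$.

Put $\chi=g_2(\|\mathbf n\|)\,g_3(\tau(u)-N)$ in the tube and $\chi=0$ outside it. Define
$$v_0=\chi\big(g_1(\|\mathbf n\|)\mathbf t-\mathbf n\big)+(1-\chi)e_0 .$$
This field is smooth, and $\|v_0\|_{C^2}\le C$ for an absolute constant $C$. Let $v=v_0/C$, and let $\mathcal T$ be the set of tube points with $\tau(u)>N-3$.

**Proof of (a).** Let $u\notin\mathcal T$. Outside the tube, $v_0=e_0$. Inside it:

- if $\|\mathbf n\|\le r$, then $\|v_0\|\ge1$;
- if $r\le\|\mathbf n\|\le2r$, then $\|v_0\|\ge\|\mathbf n\|\ge r$;
- if $\|\mathbf n\|\ge2r$, then $v_0=-\chi\mathbf t+(1-\chi)e_0-\chi\mathbf n$, and $\langle-\mathbf t,e_0\rangle\ge0$ gives $\|v_0\|\ge1/\sqrt2-3r$.

Thus $\|v_0(u)\|\ge r$.

Now let $1\le\|u\|\le2$. For $0\le\mu\le r/4$, it follows that $\|v_0-\mu u\|\ge r/2$. For $\mu>r/4$, write $u=u_\parallel e_0+u_\perp$ with $u_\perp\perp e_0$. If $u$ is in the tube, its nearest point is on the ray, so $\mathbf t=-e_0$ and $\mathbf n=u_\perp$. In every case, the component of $v_0-\mu u$ orthogonal to $e_0$ is $-(\chi+\mu)u_\perp$. Its norm is at least $r^2/4$ if $\|u_\perp\|\ge r$.

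Suppose instead that $\|u_\perp\|<r$. If $u_\parallel>0$, then $u$ is within $r$ of the ray, and $\langle v_0-\mu u,e_0\rangle\le-1$. If $u_\parallel<0$, then $u$ is outside the tube, and $\langle v_0-\mu u,e_0\rangle\ge1$. Hence (a) holds for any $c_2\le r^2/(4C)$.

**Proof of (b).** Reveal $e_1$. Consider an oracle that takes a codeword and either reports that it is not on the path, or returns its index and its neighbors on the path. We first show that $\mathcal O(1)$ calls determine $(v,Dv)$ at any point $u$.

For $\|u\|\ge1$, only the known ray matters. Let $\|u\|<1$. If $\|u-\Gamma(\tau)\|<4r$ with $\tau\ge2$, then some $j\ge1$ with $|j-\tau|<5/4$ satisfies
$$\langle u,e_j\rangle\ge\tfrac16-\tfrac1{200}-4r\ge\tfrac18 .$$
If $M$ codewords have inner product at least $1/8$ with $u$, summing them gives $M/8\le\sqrt{M+M^2/100}$, so $M\le178$. Call the oracle on these codewords, follow two path steps in each direction from every hit, and also obtain $e_2$ and $e_3$. This determines every part of $\Gamma$ within $4r$ of $u$, and hence determines $v$ near $u$. If $u\in\mathcal T$, it reveals a codeword of index at least $N-4$.

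Simulate the algorithm in this way, adding one evaluation at its output. For small $c_2$ and large $d$, the total number of calls is at most $N/10$.

Call a query to the oracle blind if its codeword has not yet been revealed as part of the path. Until a blind call succeeds, the revealed codewords form a prefix that grows by at most one per call. Conditionally on the history, the rest of the path is uniformly distributed among the codewords that are neither revealed nor rejected. There are at least $N^2/2$ of these, so each blind call succeeds with probability at most $2/N$.

With probability at least $4/5$, no blind call succeeds. In that event, every revealed index is at most $N/10+1<N-4$, so the output is not in $\mathcal T$. ∎
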